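\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage[british]{babel}
\usepackage{microtype}
\usepackage{amsthm,mathtools,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\DI}{D_I}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Representative Input Sets for Symbolic Finite State Machines\\
with Real Registers and Analytic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence of symbolic finite state machines (SFSMs) without data memory is
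determined by a finite set of representative inputs. We ask how many inputs are
needed when each machine has $d$ real registers. We assume that the registers
start at zero, that guards read only the current input, and that updates and
outputs belong to a fixed countable set of real-analytic functions. If every
guard overlap is convex or has an interior point, then
$\min\{2d+1,\,d+4\lfloor\sqrt d\rfloor+7\}$ generic inputs per overlap suffice,
for all numbers of control states at once. For $d\ge2$, there are examples that
need $d+2$. The worst-case number is therefore $(1+o(1))d$, although the two
machines together store $2d$ numbers. If one machine has no registers, the
worst-case number is exactly $d+1$. With integer inputs, or with piecewise
linear updates, a single register can defeat every finite input set.
\end{abstract}

\section{Introduction}\label{sec:intro}
This article determines, up to a lower-order term, the worst-case number of
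concrete inputs per guard overlap needed to compare two \emph{symbolic finite
state machines} (SFSMs) that compute analytically with stored real numbers.

\paragraph{Background.}
Classical complete testing methods compare a system under test (SUT) with a
reference model over a finite alphabet~\cite{vasilevskii,chow}. An SFSM may
have infinitely many inputs. Its transitions carry a guard $g$ and an output
assignment $y=e(x)$, both evaluated on the current input $x$. Huang and
Peleska~\cite{hp} showed how to recover a finite alphabet from finite sets of
admissible guards and assignments. Their \emph{representative input set} meets
every non-empty overlap $g\cap g'$ and separates any two assignments that differ
there. Two machines that agree on all sequences over this set are equivalent.
The same set works for every number of control states.

\paragraph{Motivation.}
Filters, integrators and estimators keep numerical data from one step to the
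next. Such registers are excluded in~\cite{hp} and mentioned there as a possible
extension. It is not clear that finite representative sets survive this
extension. Finitely many register updates generate infinitely many output
functions, in arbitrarily many past inputs, and one finite set has to separate
all of them. We therefore ask: \emph{does such a set exist, and how many inputs
does each register cost?}

A dimension count suggests an answer. Two machines with $d$ registers each hold
$2d$ real numbers, and these can be tuned to make the next outputs agree on $2d$
prescribed inputs. This leads to $2d+1$ inputs, the number known from Sontag's
theorem on identification experiments~\cite{sontag02}. That many inputs can
indeed be necessary if the initial register contents are arbitrary
(Remark~\ref{rm:initial}). We show that about half as many suffice when the
machines start from a reset and have to compute their register contents.

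\paragraph{Main contributions.}
For machines with $d$ and $d'$ registers, let $\hat d=\max\{d,d'\}$ and
\begin{equation}\label{eq:kappa}
\kappa=\kappa(d,d')=\min\bigl\{\,d+d'+1,\ \ \hat d+4\lfloor\hat d^{\,1/2}\rfloor+7\,\bigr\}.
\end{equation}
Under the assumptions stated below, we prove the following results.
\begin{itemize}
\item Almost every choice of $\kappa$ inputs per guard overlap is
representative (Theorem~\ref{th:main}). The bound is independent of the numbers
of control states, input variables and admissible operations. Its second term is
the main result. It rests on a theorem about analytic functions that are
evaluated one variable at a time (Theorem~\ref{th:few}).
\item In the worst case, $d+1$ inputs per overlap are necessary, and $d+2$ are
necessary if $d=d'\ge2$ (Proposition~\ref{prop:lower}). Thus $\kappa$ is exact
for $d'=0$ and asymptotically optimal for all $d,d'$.
\item Finite fault domains have complete test suites over these inputs
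(Corollary~\ref{cor:suite}). For finitely many polynomial operations and
sequences of length at most $L$, the inputs can be taken from grids with
$2^{O(L)}$ values per variable, provided the overlaps contain such grids
(Proposition~\ref{prop:grid}).
\end{itemize}
We also show that finite representative sets need not exist over the integers
or for piecewise linear updates, even with one register
(Proposition~\ref{prop:none}).

\paragraph{Assumptions.}
All machines are deterministic and completely specified. A reset restores the
initial control state and sets all registers to zero. Guards do not read
registers. Updates and outputs are real-analytic and are drawn from countable
sets fixed in advance. Arithmetic and observations are exact. The counts per
overlap refer to overlaps that are convex or have an interior point. A general
semialgebraic overlap is split into finitely many pieces, each of which receives
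$\kappa$ inputs.

\paragraph{Overview.}
Section~\ref{sec:prelim} defines the machines, and Section~\ref{sec:ris} extends
representative input sets to them. Section~\ref{sec:few} bounds the number of
different values needed in a counterexample. Section~\ref{sec:mb} derives the
existence theorem and its consequences for testing. Section~\ref{sec:lower}
proves the lower bounds. Related work is reviewed in Section~\ref{sec:related},
and Section~\ref{sec:conc} states limitations and open questions.

\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{hp} with real data and add registers to it.

\paragraph{SFSMs with registers.}
Fix a non-empty input domain $\DI\subseteq\R^k$, the output domain $\R^{k'}$,
and a set $G$ of $r$ guards. Guards are identified with subsets of $\DI$. An
\emph{overlap} is a non-empty set $g\cap g'$ with $g,g'\in G$, where $g=g'$ is
allowed.

An \emph{operation set} $\Theta=(d,E,U)$ consists of a number $d\ge0$ of
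registers and of non-empty, finite or countably infinite sets $E$ and $U$ of
functions
\[
e:\R^k\times\R^d\to\R^{k'},\qquad u:\R^k\times\R^d\to\R^d .
\]
These are the \emph{output assignments} and the \emph{updates}, respectively.
We call $\Theta$ \emph{analytic} if all of them are real-analytic. Examples are
the functions composed from polynomials, $\exp$, $\sin$ and $\tanh$.

A \emph{machine over $(G,\Theta)$} is a tuple $M=(Q,q_0,h)$ with a finite set
$Q$ of control states, an initial state $q_0\in Q$, and a finite transition
relation $h\subseteq Q\times G\times E\times U\times Q$. For each $q\in Q$ and
$a\in\DI$, exactly one transition $(q,g,e,u,q')\in h$ has $a\in g$.

\paragraph{Concrete semantics.}
A configuration is a pair $(q,w)\in Q\times\R^d$, and the initial one is
$(q_0,0)$. On input $a$, the enabled transition $(q,g,e,u,q')$ produces the
output $e(a,w)$ and leads to $(q',u(a,w))$. For $\Sigma_I\subseteq\DI$, two
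machines are \emph{$\Sigma_I^*$-equivalent} if their outputs coincide on every
sequence in $\Sigma_I^*$. They are \emph{equivalent} if they are
$\DI^*$-equivalent. The case $d=0$ is the model of~\cite{hp}.

\paragraph{Output terms.}
An \emph{output term of length $L\ge1$ over $\Theta$} is a function
\[
F(x_1,\dots,x_L)=e(x_L,w^{L-1}),\qquad w^0=0,\quad w^i=u_i(x_i,w^{i-1}),
\]
with $e\in E$ and $u_1,\dots,u_{L-1}\in U$. It describes the last output along
a fixed path of transitions.

\begin{example}[A stale value]\label{ex:stale}
Let $\DI=\R$ and $G=\{x\le0,\ x>0\}$. The reference model always outputs $x$.
A faulty SUT stores the first input of every run of positive inputs and repeats
that value until the run ends. On other inputs, it behaves correctly. This SUT
has two control states and one register. It is $\Sigma_I^*$-equivalent to the
reference model whenever $\Sigma_I$ contains only one positive number,
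whichever number is chosen.
\end{example}

\section{Representative input sets}\label{sec:ris}
Let $\Theta=(d,E,U)$ and $\Theta'=(d',E',U')$ be the operation sets of the two
machines to be compared. Output terms now take the place of output assignments.

\begin{definition}\label{def:rep}
A finite set $\Sigma_I\subseteq\DI$ is \emph{representative for
$(G,\Theta,\Theta')$} if it satisfies the following requirements.
\begin{enumerate}
\item \textit{Guard overlap.} Every overlap meets $\Sigma_I$.
\item \textit{Output separation.} Let $X_1,\dots,X_L$ be overlaps, and let $F$
and $F'$ be output terms of length $L$ over $\Theta$ and $\Theta'$. If $F$ and
$F'$ differ at some point of $\prod_iX_i$, then they differ at some point of
$\prod_i(X_i\cap\Sigma_I)$.
\end{enumerate}
\end{definition}
For $d=d'=0$ and finite $E=E'$, this is Definition~3.1 of~\cite{hp}. The proof
of their Theorem~4.1 carries over as follows.

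\begin{lemma}\label{lemma:transfer}
Let $\Sigma_I$ be representative for $(G,\Theta,\Theta')$, and let $M$ and $M'$
be machines over $(G,\Theta)$ and $(G,\Theta')$. If a sequence in $\DI^*$
distinguishes them, then so does a sequence in $\Sigma_I^*$ that is no longer.
\end{lemma}
\begin{proof}
Suppose that the last outputs on $a_1\dots a_L$ differ. Let $X_i$ be the
intersection of the guards used by the two machines in step $i$. Since guards do
not read registers, all sequences in $\prod_iX_i$ follow the same two paths.
Apply output separation to the output terms of these paths.
\end{proof}

Definition~\ref{def:rep} has infinitely many requirements, so one witness per
requirement does not give a finite set. We select inputs through
parametrisations of the overlaps instead.

\begin{definition}\label{def:atlas}
A \emph{chart} of an overlap $X$ is an analytic map
$\gamma:\R^{n_\gamma}\to\R^k$ together with a non-empty open set
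$\Omega_\gamma\subseteq\R^{n_\gamma}$ such that
$\gamma(\Omega_\gamma)\subseteq X$. An \emph{atlas} of $X$ is a finite set of
charts with $X\subseteq\bigcup_\gamma\gamma(\R^{n_\gamma})$.
\end{definition}
The case $n_\gamma=0$, a single point, is allowed. If $X$ has an interior point,
the identity map is an atlas by itself. If $X$ is convex, one affine
parametrisation of its affine hull suffices, with $\Omega_\gamma$ corresponding
to the relative interior. Every semialgebraic overlap has an atlas, since it is
a finite union of submanifolds analytically diffeomorphic to open
cubes~\cite[Section~2.9]{bcr}.

\section{Counterexamples with few input values}\label{sec:few}
This section treats scalar inputs and outputs without guards. The general case
is reduced to it in Section~\ref{sec:mb}.

\begin{definition}\label{def:width}
An analytic function $F:\R^L\to\R$ has \emph{width at most $d$} if, for each
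$0\le i<L$, there are analytic maps $\mu_i:\R^i\to\R^d$ and
$f_i:\R^d\times\R^{L-i}\to\R$ such that
\[
F(v_1,\dots,v_L)=f_i\bigl(\mu_i(v_1,\dots,v_i),v_{i+1},\dots,v_L\bigr).
\]
\end{definition}

\begin{theorem}\label{th:few}
Let $F,F':\R^L\to\R$ be different analytic functions of width at most $d$ and
$d'$, respectively. Then $F(v)\ne F'(v)$ for some $v\in\R^L$ whose coordinates
take at most $\kappa(d,d')$ different values.
\end{theorem}

We replace the variables by formal letters from left to right and introduce a
new letter only when every old one would make the two functions equal. To force
many new letters, the two machines have to hold complementary information about
the old ones. However, each old letter that makes the functions equal passes
information about one machine to the other. The proof weighs these two effects
against each other.

\subsection{Residuals and rank}
The coordinate functions $z_1,\dots,z_L$ of $\R^L$ are called \emph{letters}.
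Let $Z_j=\{z_1,\dots,z_j\}$ and $Z_0=\emptyset$. For a set $\cA$ of analytic
functions on $\R^L$, let $T_z(\cA)$ be the span of their gradients at $z$, and
define
\[
\rk(\cA)=\max_{z}\dim T_z(\cA),\qquad
\rk(\cA\mid\cB)=\rk(\cA,\cB)-\rk(\cB).
\]
Commas denote unions. A point where the maximum is attained is \emph{regular}
for $\cA$. The regular points form a dense open set, because a minor of
gradients that is non-zero at one point is a non-zero analytic function. Thus
every non-empty open set contains a point that is regular for any finitely many
given sets, and ranks obey the rules for dimensions of sums of subspaces. In
particular,
\begin{equation}\label{eq:mono}
T_z(\cB)\subseteq T_z(\cC)\text{ for all }z
\quad\Longrightarrow\quad \rk(\cA\mid\cC)\le\rk(\cA\mid\cB).
\end{equation}

A \emph{residual} is an analytic function $P(z;v)$ on $\R^L\times\R^p$. The
vector $v$ stands for the $p$ inputs that are still to be read. As an argument
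of $T_z$ or $\rk$, the symbol $P$ denotes the set
$\{P(\,\cdot\,;v)\mid v\in\R^p\}$. For $p\ge1$ and a letter $y$, the residual
after reading $y$ is
\[
P_y(z;v')=P(z;y(z),v'),\qquad v'\in\R^{p-1}.
\]
The chain rule gives
\begin{equation}\label{eq:chain}
T_z(P_y)\subseteq T_z(P,y)\quad\text{for all }z.
\end{equation}

\begin{lemma}\label{lemma:coord}
Let $P,P'$ be residuals on $\R^L\times\R^p$, possibly equal, and let
$n=\rk(P,P')$. Let $y_1,\dots,y_\ell$ be letters with
$\rk(y_1,\dots,y_\ell\mid P,P')=\ell$. Then there are a non-empty open set
$O\subseteq\R^L$, an open box $R\subseteq\R^n$, and analytic maps $\rho:O\to R$
and $\tilde P,\tilde P':R\times\R^p\to\R$ such that
\[
P(z;v)=\tilde P(\rho(z);v),\qquad P'(z;v)=\tilde P'(\rho(z);v)
\qquad(z\in O,\ v\in\R^p),
\]
and $(\rho,y_1,\dots,y_\ell):O\to R\times\R^\ell$ is an open map.
\end{lemma}
\begin{proof}
Take a point that is regular for $P\cup P'$ and for
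$P\cup P'\cup\{y_1,\dots,y_\ell\}$. Choose members $\rho_1,\dots,\rho_n$ of
$P\cup P'$ with independent gradients there. The gradients remain independent
when those of the $y_i$ are added. Complete these $n+\ell$ functions by linear
ones to an analytic coordinate system that maps a neighbourhood $O$ onto a box
$R\times R'$, where $R$ is the range of $\rho=(\rho_1,\dots,\rho_n)$.

At each $z\in O$, the space $T_z(P,P')$ has dimension at most $n$, so it is
spanned by the gradients of the $\rho_i$. Hence every member of $P\cup P'$ has
zero derivative in the remaining coordinates and does not depend on them.
Fixing these coordinates at one point of $R'$ defines $\tilde P$ and
$\tilde P'$.
\end{proof}

The next lemma says that a letter can hide a difference only if the two
residuals jointly carry full information about that letter.

\begin{lemma}\label{lemma:reject}
If $P\ne P'$ and $P_y=P'_y$, then $\rk(y\mid P,P')=0$.
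\end{lemma}
\begin{proof}
Otherwise, Lemma~\ref{lemma:coord} applies with $\ell=1$. Since $P_y=P'_y$, the
function $\tilde P-\tilde P'$ vanishes on the non-empty open set
$(\rho,y)(O)\times\R^{p-1}$. By the identity theorem, it vanishes on
$R\times\R^p$. Then $P=P'$ on $O\times\R^p$, and therefore everywhere. This is a
contradiction.
\end{proof}

Once the successors of a residual under several independent letters are known,
any further successor adds little.

\begin{lemma}\label{lemma:interp}
Let $P$ be a residual with $p\ge1$, and let $Y=\{y_1,\dots,y_\ell\}$ be a set of
letters with $\rk(Y\mid P)=\ell$. Then every letter $x$ satisfies
\[
\rk(P_x\mid P_{y_1},\dots,P_{y_\ell},Y,x)\le\frac{\rk(P)}{\ell+1}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:coord} with $P'=P$ and $n=\rk(P)$. For $\sigma\in R$ and
$c\in\R$, define
\[
W(\sigma,c)=\operatorname{span}
\{\nabla_\sigma\tilde P(\sigma;c,v')\mid v'\in\R^{p-1}\}\subseteq\R^n .
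\]
Let $\eta(i)$ be the maximal dimension of $W(\sigma,c_1)+\dots+W(\sigma,c_i)$
over $(\sigma,c_1,\dots,c_i)\in R\times\R^i$. As for ranks, the maximum is
attained on a dense open set. Since $\eta(0)=0$ and $\eta(\ell+1)\le n$, some
$i\in\{0,\dots,\ell\}$ satisfies $\eta(i+1)-\eta(i)\le n/(\ell+1)$.

The map $(\rho,y_1,\dots,y_i)$ is continuous and open. Hence the space
\[
S_z=W(\rho(z),y_1(z))+\dots+W(\rho(z),y_i(z))
\]
has dimension $\eta(i)$ for all $z$ in a non-empty open subset of $O$. Let
$\cB=P_{y_1}\cup\dots\cup P_{y_\ell}\cup Y\cup\{x\}$, and fix $z$ in this subset
that is regular for $\cB$ and for $\cB\cup P_x$. Let $J:\R^n\to\R^L$ be the
linear map whose columns are the gradients of $\rho_1,\dots,\rho_n$ at $z$. For
every letter $y$, the chain rule gives
\[
T_z(P_y,y)=J\,W(\rho(z),y(z))+\R\,\nabla y .
\]
Consequently, $J S_z\subseteq T_z(\cB)$ and
$T_z(\cB,P_x)=T_z(\cB)+J\,W(\rho(z),x(z))$. It follows that
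\[
\rk(P_x\mid\cB)\le\dim\bigl(S_z+W(\rho(z),x(z))\bigr)-\dim S_z
\le\eta(i+1)-\eta(i)\le\frac n{\ell+1}.\qedhere
\]
\end{proof}

\subsection{Selecting the letters}
Let $F$ and $F'$ be as in Theorem~\ref{th:few}. By symmetry, assume $d'\le d$.
Start with $P(z;v)=F(v)$ and $P'(z;v)=F'(v)$, and perform the following step
$L$ times.
\begin{quote}
Call a letter $y$ \emph{rejected} if $P_y=P'_y$. Select the letter $x$ of least
index that is not rejected, and replace $(P,P')$ by $(P_x,P'_x)$.
\end{quote}
The current residuals depend only on the letters selected so far. Reading any
other letter merely renames a variable, so it preserves $P\ne P'$. Thus each
step is possible, and \emph{every rejected letter has been selected before}.

Before each step, Definition~\ref{def:width} expresses all members of $P$
through the same $d$ functions of $z$, and all members of $P'$ through the same
$d'$ functions. Therefore,
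\begin{equation}\label{eq:width}
\rk(P)\le d,\qquad\rk(P')\le d'\le d\qquad\text{before each step.}
\end{equation}

Put $\ell=\lfloor\sqrt d\rfloor$, $s=\ell+2$ and $B=d+2\ell+s$. For the current
residuals and $0\le j\le L$, define
\[
a_j=\max\{\rk(P,Z_j),\ \rk(P',Z_j)\},\qquad b_j=\rk(P,P',Z_j).
\]
Clearly, $j\le a_j\le b_j$. By~\eqref{eq:chain}, a step increases each of $a_j$
and $b_j$ by at most one. It increases neither if the selected letter belongs
to $Z_j$.

\begin{lemma}\label{lemma:inv}
Let $1\le j\le L$. At all times after a letter outside $Z_j$ has been selected,
\begin{equation}\label{eq:inv}
a_j\le d+\ell\qquad\text{or}\qquad b_j\le B+\lceil j/s\rceil .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on the number of steps, for all $j$ simultaneously. Consider a
step that selects $x$. If $x\in Z_j$, then~\eqref{eq:inv} is preserved. It
remains to show that~\eqref{eq:inv} holds after the step if $x\notin Z_j$. In
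that case, all letters of $Z_j$ are rejected. We write $a_j,b_j$ for the values
before the step and $a_j^+,b_j^+$ for those after it.

Let $i=\max\{j-s,0\}$, so that $\lceil i/s\rceil=\lceil j/s\rceil-1$. Before the
step,
\begin{equation}\label{eq:prev}
a_i\le d+\ell\qquad\text{or}\qquad b_i\le B+\lceil j/s\rceil-1 .
\end{equation}
For $i=0$, this follows from~\eqref{eq:width}. For $i\ge1$, it is the induction
hypothesis, since the rejected letter $z_j\notin Z_i$ has been selected before.
By~\eqref{eq:prev}, one of the following cases applies.

\emph{Case 1: $b_i\le B+\lceil j/s\rceil-1$.} By Lemma~\ref{lemma:reject}, the
letters of $Z_j$ do not increase the rank of $P\cup P'$. Hence
$b_j=\rk(P,P')=b_i$, and $b_j^+\le b_i+1\le B+\lceil j/s\rceil$.

\emph{Case 2: $a_j<d+\ell$.} Then $a_j^+\le d+\ell$.

\emph{Case 3: $a_i\le d+\ell\le a_j$.} This case uses only that both residuals
have rank at most $d$, so we may assume $\rk(P',Z_j)\ge d+\ell$. Then
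$\rk(Z_j\mid P')\ge\ell$, and $Z_j$ contains a set $Y$ of $\ell$ letters with
$\rk(Y\mid P')=\ell$. Each $y\in Y$ is rejected, so~\eqref{eq:chain} gives
\[
T_z(P'_y)=T_z(P_y)\subseteq T_z(P,Z_j)\quad\text{for all }z.
\]
By~\eqref{eq:mono} and Lemma~\ref{lemma:interp} applied to $P'$,
\[
\rk(P'_x\mid P,Z_j,x)\le\Bigl\lfloor\frac d{\ell+1}\Bigr\rfloor\le\ell .
\]
Moreover, $\rk(P,Z_j,x)\le a_i+s+1$. Using~\eqref{eq:chain} for $P_x$, we obtain
\[
b_j^+\le\rk(P,Z_j,x,P'_x)\le(d+\ell+s+1)+\ell=B+1\le B+\lceil j/s\rceil .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Let $z_{\pi(1)},\dots,z_{\pi(L)}$ be the selected letters. The final residuals
are different, so
\[
F(z_{\pi(1)},\dots,z_{\pi(L)})\ne F'(z_{\pi(1)},\dots,z_{\pi(L)})
\]
at some point $z$. It suffices to bound the indices $\pi(i)$.

When $z_{j+1}$ is selected, all letters of $Z_j$ are rejected. By
Lemma~\ref{lemma:reject} and~\eqref{eq:width}, we have
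$j\le b_j=\rk(P,P')\le d+d'$ before this step. Thus no index exceeds $d+d'+1$.

Now let $j=d+4\ell+7$, and suppose that an index exceeds $j$. Since
$d\le\ell^2+2\ell$, we have $j<(\ell+2)(\ell+4)$ and hence
$\lceil j/s\rceil\le\ell+4$. Lemma~\ref{lemma:inv} and $j\le a_j\le b_j$ give
\[
j\le\max\{d+\ell,\ B+\ell+4\}=d+4\ell+6,
\]
a contradiction.
\end{proof}

\section{Model-based testing}\label{sec:mb}
We first extend Theorem~\ref{th:few} to vector inputs from several overlaps. Let
$\Gamma$ be a finite family of analytic maps $\gamma:\R^{n_\gamma}\to\R^k$. A
\emph{selection} is a tuple $\xi=(\xi_{\gamma,j})$ with
$\xi_{\gamma,j}\in\R^{n_\gamma}$ for $\gamma\in\Gamma$ and $1\le j\le\kappa$.

\begin{lemma}\label{lemma:pattern}
Let $\Theta$ and $\Theta'$ be analytic, and let $F$ and $F'$ be output terms of
length $L$ over them. Suppose that $F$ and $F'$ differ at
$(\gamma_1(p_1),\dots,\gamma_L(p_L))$, where $\gamma_1,\dots,\gamma_L\in\Gamma$.
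Then there is a map $\pi:\{1,\dots,L\}\to\{1,\dots,\kappa\}$ such that
\begin{equation}\label{eq:H}
H(\xi)=(F-F')\bigl(\gamma_1(\xi_{\gamma_1,\pi(1)}),\dots,
\gamma_L(\xi_{\gamma_L,\pi(L)})\bigr)
\end{equation}
is not identically zero.
\end{lemma}
\begin{proof}
Fix an output component in which the values differ. Let $\gamma\in\Gamma$ occur
at the positions $i_1<\dots<i_n$. By interpolation, choose a polynomial curve
$\theta:\R\to\R^{n_\gamma}$ with $\theta(a)=p_{i_a}$ for $1\le a\le n$.
Substitute $\gamma(\theta(v_a))$ at position $i_a$, and keep the inputs at all
other positions fixed. This turns $F$ and $F'$ into analytic functions of
$(v_1,\dots,v_n)$ that differ at $(1,\dots,n)$.

These functions have width at most $d$ and $d'$: for $a<n$, take as $\mu_a$ the
register contents immediately before position $i_{a+1}$. By
Theorem~\ref{th:few}, they differ at a point $v$ with at most $\kappa$ different
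coordinate values. Replace each $p_{i_a}$ by $\theta(v_a)$.

Repeat this for every member of $\Gamma$ that occurs. The two terms still
differ, and the positions of each member now carry at most $\kappa$ different
parameters. Numbering these parameters defines $\pi$ and a selection with
$H(\xi)\ne0$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Theta$ and $\Theta'$ be analytic operation sets with $d$ and $d'$
registers. Suppose that every overlap of $G$ has an atlas, and let $\Gamma$ be
the disjoint union of these atlases. For Lebesgue-almost every selection
$\xi\in\prod_{\gamma\in\Gamma}\Omega_\gamma^{\,\kappa}$, the set
\[
\Sigma_I=\{\gamma(\xi_{\gamma,j})\mid\gamma\in\Gamma,\ 1\le j\le\kappa\}
\]
is representative for $(G,\Theta,\Theta')$. Hence $\Sigma_I^*$-equivalent
machines over $(G,\Theta)$ and $(G,\Theta')$ are equivalent, whatever their
numbers of control states. If every overlap is convex or has an interior point,
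one can achieve $|\Sigma_I|\le\kappa\,r(r+1)/2$.
\end{theorem}
\begin{proof}
The guard-overlap requirement holds for every selection in the stated product.
There are countably many tuples $(L,F,F',\gamma_1,\dots,\gamma_L)$. For each
tuple to which Lemma~\ref{lemma:pattern} applies for some $p_1,\dots,p_L$, fix a
function $H$ as in~\eqref{eq:H}. The zero set of a non-zero analytic function
has measure zero. Thus almost every $\xi$ satisfies $H(\xi)\ne0$ for all these
functions.

Fix such a selection, and suppose that $F$ and $F'$ differ at a point of
$\prod_iX_i$. Its $i$th entry has the form $\gamma_i(p_i)$ for a chart
$\gamma_i$ of $X_i$. The argument of $F-F'$ in~\eqref{eq:H} then belongs to
$\prod_i(X_i\cap\Sigma_I)$ and separates the two terms. This proves output
separation, and Lemma~\ref{lemma:transfer} gives the statement about machines.
Under the last assumption, one chart suffices for each of the at most
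$r(r+1)/2$ overlaps.
\end{proof}

\begin{remark}
If all operations and charts are polynomials with rational coefficients, so are
the functions $H$. Then every selection in
$\prod_\gamma\Omega_\gamma^{\,\kappa}$ with algebraically independent
coordinates works. We may let $\Theta$ and $\Theta'$ contain all such
polynomials, so the operations of the SUT need not be listed. Similarly, one set
of $\kappa(d,d)$ input vectors determines equivalence for all recurrent $\tanh$
networks with $d$ state variables, rational weights and zero initial state.
\end{remark}

\paragraph{Fault domains and test suites.}
Let $\mathcal D(m,G,\Theta')$ be the class of machines over $(G,\Theta')$ with
at most $m$ control states. A finite set of input sequences is a \emph{complete
test suite} for a reference model $M$ if it distinguishes $M$ from every
inequivalent member of this fault domain.

\begin{corollary}\label{cor:suite}
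Under the assumptions of Theorem~\ref{th:main}, let $E'$ and $U'$ be finite, and
let $M$ be a machine over $(G,\Theta)$. For almost every selection and every
$m$, there is a complete test suite for $\mathcal D(m,G,\Theta')$ contained in
$\Sigma_I^*$. If every overlap has an interior point, then for each $m$ there is
also a complete test suite over an alphabet formed by choosing $\kappa$ rational
inputs from each overlap.
\end{corollary}
\begin{proof}
The fault domain is finite up to renaming of states. For each inequivalent
member, take the test given by the argument of $F-F'$ in~\eqref{eq:H}, where the
terms and overlaps are those in the proof of Lemma~\ref{lemma:transfer}. For the
second claim, use identity charts. The finitely many conditions $H(\xi)\ne0$
and $\xi_{\gamma,j}\in\Omega_\gamma$ define a non-empty open set, which contains
a rational selection.
\end{proof}

For polynomial operations, the precision can be bounded in terms of the length
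of the sequences. The next result needs no atlas and includes integer domains.

\begin{proposition}\label{prop:grid}
Let $E,U,E',U'$ each consist of at most $t$ polynomial maps of degree at most
$\Delta\ge1$, and let $K=L(r^2t^2\Delta)^L$. Suppose that every overlap contains
a grid $A_1\times\dots\times A_k$ with $|A_i|>K$ for all $i$. Then one can
choose $\kappa$ points from each grid such that their union $\Sigma_I$ has the
following property. Machines over $(G,\Theta)$ and $(G,\Theta')$ that agree on
$\Sigma_I^{\le L}$ also agree on $\DI^{\le L}$.
\end{proposition}
\begin{proof}
Let $\Gamma$ contain one copy of the identity map for each overlap. There are at
most $L(r^2t^2)^L$ output-separation requirements of length at most $L$. For
each applicable one, Lemma~\ref{lemma:pattern} gives a non-zero component of
$H$, which is a polynomial of degree at most $\Delta^L$. The product of these
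components is non-zero and has degree at most $K$. It therefore cannot vanish on
a grid with more than $K$ values per coordinate. Take a selection from the grids
where it does not vanish, and argue as in Lemma~\ref{lemma:transfer}.
\end{proof}

\section{Lower bounds}\label{sec:lower}
The lower bounds do not depend on Definition~\ref{def:rep}. Call
$\Sigma_I\subseteq\DI$ \emph{sufficient} if $\Sigma_I^*$-equivalence implies
equivalence for all machines over $(G,\Theta)$ and $(G,\Theta')$. Every
representative set is sufficient. In this section, inputs and outputs are
scalar, $G$ partitions $\DI$, and the constant $0$ belongs to $E$ and $E'$.

For $g\in G$ and an output term $F$ of length $L$, let $M_{g,F}$ be the following
machine. It follows a chain of $L$ transitions with guard $g$, applies the
updates of $F$, and produces the value of $F$ on the last transition. This
transition, and every input outside $g$, leads to a sink. All other outputs are
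$0$. Then $M_{g,F}$ and $M_{g,F'}$ are $\Sigma_I^*$-equivalent exactly if $F=F'$
on $(g\cap\Sigma_I)^L$. Hence a sufficient set separates any two terms that
differ on $g^L$.

\subsection{The number of inputs}

\begin{proposition}\label{prop:lower}
Let $G$ partition $\R$ into intervals of positive length. For all $d,d'\ge0$,
there are finite polynomial operation sets for which every sufficient set has at
least $d+1$ inputs in each guard. For $d=d'\ge2$, there are such operation sets
for which it has at least $d+2$ inputs in each guard.
\end{proposition}
\begin{proof}
The polynomial $V_n(x_1,\dots,x_n)=\prod_{i<j}(x_j-x_i)$ is non-zero exactly if
its arguments are pairwise different. It is therefore enough to find terms with
$F-F'=V_{d+1}$ and $F-F'=V_{d+2}$, respectively.

Applying the update $(x,w)\mapsto(w_2,\dots,w_d,x)$ in the first $d$ steps stores
$x_1,\dots,x_d$. The output assignment $V_{d+1}(w_1,\dots,w_d,x)$ then gives
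$F=V_{d+1}$. Together with $F'=0$, this proves the first claim.

For the second claim, write
\[
V_{d+2}(x_1,\dots,x_{d+2})=\sum_{i=0}^{d+1}c_i(x_1,\dots,x_{d+1})\,x_{d+2}^{\,i}.
\]
Both terms begin by storing $x_1,\dots,x_d$. On reading $x_{d+1}$, the first
replaces its registers by $(c_0,\dots,c_{d-1})$ and the second by
$(c_d,c_{d+1},0,\dots,0)$. Their output assignments in the next step are
\[
w_1+w_2x+\dots+w_dx^{d-1}\qquad\text{and}\qquad-w_1x^d-w_2x^{d+1}.
\]
The difference of the outputs is $V_{d+2}$.
\end{proof}

\begin{remark}\label{rm:initial}
The fixed initial register contents are essential for the second term
of~\eqref{eq:kappa}. Consider the output assignments
\[
\sum_{i=1}^dw_ix^{i-1}\qquad\text{and}\qquad-x^{2d}-\sum_{i=1}^dw'_ix^{d+i-1}.
\]
As $w,w'$ range over $\R^d$, their difference ranges over all monic polynomials
of degree $2d$. If arbitrary real initial contents were admitted, any $2d$
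inputs could be made its roots.
\end{remark}

\subsection{Integer inputs and piecewise linear updates}

\begin{proposition}\label{prop:none}
Let $G=\{\DI\}$, $d=1$, $E=\{0,w\}$, $d'=0$ and $E'=\{0\}$.
\begin{enumerate}
\item If $\DI\subseteq\R$ is infinite and $U=\{w+1,\ w-1,\ w^2,\ wx\}$, then no
finite set of rational inputs is sufficient. In particular, no finite set is
sufficient for $\DI=\mathbb Z$.
\item If $\DI=(0,1)$ and $U=\{1,\ \min(x,\max(w-x,0))\}$, then no finite set is
sufficient.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Sigma_I$ be finite and, without loss of generality, non-empty. In each
case, we construct a term that vanishes on all sequences over $\Sigma_I$, but
not on all sequences over $\DI$.

For the first claim, choose $n\ge1$ such that $na$ is an even integer for every
$a\in\Sigma_I$. Increment the register $n$ times and multiply it by the next
input $x$. All later inputs are ignored. The register now holds a non-constant
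polynomial $p(x)$, and $p(\Sigma_I)$ consists of integers of equal parity. If
$p(\Sigma_I)$ contains $b\ne b'$, subtract the integer $(b+b')/2$ in unit steps
and square the result. The new polynomial has the same two properties and takes
fewer values on $\Sigma_I$. Repeat this until one value remains, shift that value
to zero, and output the register. The resulting polynomial vanishes on
$\Sigma_I$. Being non-constant, it does not vanish on the infinite set $\DI$.

For the second claim, let $n=|\Sigma_I|+1$. Set the register to $w^0=1$, apply
the second update to inputs $x_1,\dots,x_n$, and output the result $w^n$. We have
$0\le w^i\le x_i$ for $i\ge1$, and $w^i>0$ implies $x_i<w^{i-1}$. Hence
$w^n\ne0$ requires $x_1>\dots>x_n$, which is impossible over $\Sigma_I$. The
inputs $x_i=2^{-i}$ give $w^n=2^{-n}$.
\end{proof}

The first claim shows that the rational inputs of Corollary~\ref{cor:suite}
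cannot in general be chosen independently of $m$.

\section{Related work}\label{sec:related}

\paragraph{Testing and learning symbolic machines.}
Petrenko~\cite{petrenko} developed checking experiments for machines with
symbolic inputs and outputs. Huang and Peleska~\cite{hp} introduced the
representative sets studied here. Definition~\ref{def:rep} and
Lemma~\ref{lemma:transfer} are direct adaptations of their work. They allow
arbitrary data domains and assignments, and their sets are finite because there
are finitely many requirements. Proposition~\ref{prop:none} shows that this
generality cannot be retained with registers.

Groz et al.~\cite{groz} infer extended machines whose guards may read registers,
assuming that the registers are observable. Our registers are hidden, but guards
cannot read them. Kocsis et al.~\cite{kocsis} construct complete test suites for
weighted automata, whose memory evolves linearly. Benedikt et
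al.~\cite{benedikt} study polynomial automata, for which zeroness is decidable
but not primitive recursive. Both of these settings start from a finite
alphabet, whereas our question is how to obtain one. Reductions to few data
values also occur in Wolper's theory of data independence~\cite{wolper}, where
programs move data without computing on it.

\paragraph{Generic experiments.}
The closest mathematical result is due to Sontag~\cite{sontag02}. For an analytic
response with $d$ parameters, $2d+1$ generic experiments distinguish all
distinguishable parameter values, and this number is optimal. The correct test
sequences of Heintz and Schnorr~\cite{hs} are an algebraic counterpart. The term
$d+d'+1$ in~\eqref{eq:kappa} is this kind of dimension count, applied to the
register contents at each step, and we claim no novelty for that idea. Such a
count treats all register contents alike, so by Remark~\ref{rm:initial} it cannot
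yield the second term. The new ingredients are Lemmas~\ref{lemma:interp}
and~\ref{lemma:inv}, which use the history of the computation.

Measuring a state by the number of independent functions in its future behaviour
is standard in realisation theory~\cite{sontag79}. The selection rule of
Section~\ref{sec:few} is the first-fit rule of graph colouring. The repeated
shrinking of a finite set in Proposition~\ref{prop:none} resembles the proof of
Belyi's theorem~\cite{belyi}. The second part of that proposition is an analogue
of the smooth counterexample in~\cite[Section~2.3]{sontag02}.

\section{Conclusion}\label{sec:conc}
Finite representative input sets continue to exist when SFSMs are given
resettable real registers with countably many analytic operations, provided that
guards read only the input and their overlaps have atlases. For two machines
with $d\ge2$ registers each, the worst-case number of inputs per chart lies
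between $d+2$ and $d+4\lfloor\sqrt d\rfloor+7$. If one machine has no registers,
it is $d+1$. The memory of the second machine thus affects only the lower-order
term.

\paragraph{Limitations.}
The results bound the input alphabet. They give no useful bound on the number or
length of tests. The restriction of a machine to $\Sigma_I$ can have infinitely
many configurations, so finite-state test generators do not apply to it
directly. Exact arithmetic is assumed, and a set that works for all numbers of
control states may have to contain irrational inputs.

\paragraph{Future work.}
The lower-order term remains undetermined. We know no example that needs more
than $d+2$ inputs per chart. It would also be useful to characterise the
polynomial operation sets that admit finite representative sets of integers, and
to obtain a version of Theorem~\ref{th:main} for outputs observed with a
tolerance.

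\end{document}
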